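# Can a Choice of Cutoff Make a Ball Average Invariant?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A model can be made approximately invariant under a non-compact group by averaging it over a large ball of group elements. On a connected Lie group these averages become invariant as the cutoff grows exactly when the group has polynomial growth. This criterion concerns all cutoffs together, and under exponential growth it leaves room for well-chosen cutoffs or a well-chosen metric. We rule out both for every real algebraic group. For any left-invariant geodesic metric, and for the word metric of any compact generating set, exponential growth implies that the volumes of balls satisfy $V(H+t)\ge ce^{\lambda t}V(H)$ for all $H$ and $t$, with $c,\lambda>0$. Hence a fixed finite set of group elements detects a definite failure of invariance at every cutoff, and for every weight that decreases with distance. For a large class of groups, $\lambda$ can be any number below the growth rate, which is optimal. The proof stretches paths by inserting boundedly many group elements, and uses o-minimality to show that stretching creates almost no new overlaps.

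## 1 Introduction

When a symmetry group is not compact, an average over it must be cut off, and the user chooses both a metric and a radius. Mendiratta, Lee and Gang [7, Prop. 1] showed that, for a free action of a connected Lie group, averages over the balls $B_H$ become invariant as $H\to\infty$ if and only if the group has polynomial growth. For groups acting on hyperbolic space they also computed the positive limit of the worst-case error [7, Prop. 2].

For other groups of exponential growth, their argument shows that *some* large cutoffs are bad. It does not show that all of them are. An exponentially growing function can be nearly constant on arbitrarily long intervals, and a cutoff in such an interval would give a nearly invariant average. Even an estimate of the volume that is accurate up to a polynomial factor cannot exclude this. In this paper we compare the volumes at nearby radii directly.

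**Our contributions.** In Section 3 we state a lower bound on the growth of balls that holds from every starting radius (Proposition 1). It applies to all real algebraic groups, which include every group in the table of [7], and to all geodesic and word metrics. It follows that on these groups either all large cutoffs are good or none is, and that replacing the ball by a decreasing radial weight does not help (Proposition 2). Section 4 gives the three steps of the proof, and the appendices contain the details.

**Related work.** Greenleaf [4] asked whether the balls of a word metric on an amenable group are asymptotically invariant. Milnes [9] gave a counterexample in the affine group, and Breuillard [2] and Tessera [14] gave a positive answer under polynomial growth. The closest earlier result known to us is recorded in Nevo's survey [10] (see also Pittet [12]): on exponential solvable Lie groups, no subsequence of the balls of an invariant *Riemannian* metric is asymptotically invariant.

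For arbitrary metrics, good subsequences are easy to exclude when the group is non-amenable or non-unimodular. The new case is that of amenable unimodular groups. Examples are the Poincaré group in $1+1$ dimensions, the Heisenberg group extended by squeezing, and translations combined with volume-preserving rescalings of the axes.

Several of our tools are borrowed. Inserting pieces into paths to compare consecutive counts goes back to Kesten [5]. We choose the insertion points as in Pliss's lemma [13]. Estimating volumes through Jacobians and bounded multiplicity is standard in tame geometry [15], and so is the use of Hausdorff limits of definable families [6].

## 2 Preliminaries

**Metrics and balls.** Let $G$ be a locally compact group with left Haar measure $\mu$. We call a left-invariant Borel metric $d$ *admissible* if it has two properties:

- its bounded sets are exactly the relatively compact sets;
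- there is $\kappa$ such that every $x$ is the end of a sequence $e=x_0,\dots,x_n=x$ with $\big|d(x_i,x_j)-|i-j|\big|\le\kappa$.

Left-invariant Riemannian and sub-Finsler metrics are admissible, as are word metrics of compact symmetric generating sets. We write $|g|=d(e,g)$, $B_H=\{|g|\le H\}$ and $V(H)=\mu(B_H)$. The *growth rate* $v=\lim H^{-1}\log V(H)$ exists (Appendix A).

**Averages and their defect.** For a probability density $\varphi$ on $G$, the average of a model $f$ is $A_\varphi f(x)=\int f(g^{-1}x)\varphi(g)\,d\mu(g)$. For a free action, the largest value of $|A_\varphi f(hx)-A_\varphi f(x)|$ over models with $|f|\le1$ is
$$\Delta_\varphi(h)=\int|\varphi(hg)-\varphi(g)|\,d\mu(g),$$
by the argument of [7, Prop. 1(a)]. For the uniform density on $B_H$ we write $\Delta_H(h)=\mu(hB_H\triangle B_H)/V(H)$.

**Split groups.** We call $G$ *split* if it has a closed cocompact subgroup $N\rtimes A$, where $N$ is a simply connected nilpotent Lie group and $A=\{e^a:a\in\mathfrak a\}\cong\mathbb R^k$ acts diagonalizably over $\mathbb R$ on the Lie algebra $\mathfrak n$. The group of real points of a linear algebraic group is split, and so is its identity component, by the Levi and Iwasawa decompositions [1].

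Choose a basis $X_1,\dots,X_p$ of $\mathfrak n$, adapted to the lower central series and ordered by increasing depth, with
$$\mathrm{Ad}(e^a)X_r=e^{\alpha_r(a)}X_r .$$
The linear forms $\alpha_r$ are the *roots*, and some of them may vanish. The *height* of $g=\nu e^a$, where $\nu\in N$, is $a(g)=a$.

**Distortion.** Put $\|b\|=\lim_{t\to\infty}|e^{tb}|/t$ for $b\in\mathfrak a$. Let $\Lambda$ be the least constant such that $\|a(g)\|\le\Lambda|g|$ on $N\rtimes A$. Then $1\le\Lambda<\infty$ when $k\geq1$.

## 3 Invariance at every cutoff

Our main result says that exponential growth never pauses.

**Proposition 1 (Growth from every radius).** *Let $G$ be a split group with an admissible metric and $v>0$. For every $0<\lambda<v/\Lambda$ there is $c>0$ such that*
$$V(H+t)\ge c\,e^{\lambda t}\,V(H)\qquad\text{for all }H,t\ge0. \tag{1}$$
*If $\mathfrak n$ is generated by the $X_r$ with $\alpha_r\ne0$, then $\Lambda=1$, and $t^{-1}\log\big(V(H+t)/V(H)\big)\to v$ as $t\to\infty$, uniformly over all sufficiently large $H$.*

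The last hypothesis holds for reductive groups such as $GL(d)$, for the affine, similarity and Poincaré groups, and for the three amenable examples in the introduction. Inequality (1) gives the following form of the criterion of [7].

**Proposition 2 (All cutoffs or none).** *Let $G$ be a split group with an admissible metric. Exactly one of the following holds.*

*(a) $G$ has polynomial growth, and $\Delta_H(h)\to0$ for every $h$.*

*(b) $G$ has exponential growth, and there is a finite set $F\subset G$ such that*
$$\sum_{h\in F}\Delta_\varphi(h)\ge2$$
*for every probability density $\varphi(g)$ that is a non-increasing function of $|g|$. In particular, $\max_{h\in F}\Delta_H(h)\ge2/|F|$ for every ball of positive volume.*

Thus a single Følner subsequence of balls, for a single compact generating set, already forces polynomial growth. Part (b) also covers Gaussian and exponential weights, and cutoffs drawn at random.

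## 4 Stretching a ball

It suffices to prove Proposition 1 for $G=N\rtimes A$ (Appendix A), and we assume this form here. We give $g=\exp(\sum y_rX_r)e^a$ the coordinates $(y_1,\dots,y_p,e^{a_1},\dots,e^{a_k})$, and put $m=p+k$ and
$$D(R)=\{|y_r|\le R,\ \ R^{-1}\le e^{a_i}\le R\},\qquad \sigma(b)=\sum_r\max(-\alpha_r(b),0).$$
The set $D(R)$ is a box in these coordinates. The number $\sigma(b)$ measures the volume created by a change of height $b$, and $\sigma(a(g))\le v|g|$ (Lemma 4).

A *path* of $n$ steps is a sequence $e=x_0,\dots,x_n$ with $d(x_i,x_j)\le|i-j|+\kappa$. Every point of $B_H$ ends a path of $n=\lceil H+\kappa\rceil$ steps. One step changes the height by at most a constant $S$.

The first lemma says that paths to typical points create their volume in boundedly many stretches.

**Lemma 1 (Few turns).** *There is $M$, depending only on $G$, with the following property. For every $\delta>0$ and all $x\in B_H$ outside a set of measure $o(V(H))$, every path of $n=\lceil H+\kappa\rceil$ steps to $x$ has times $0=n_0\le\dots\le n_M=n$ such that*
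$$\sum_{i=1}^M\sigma\big(a(x_{n_i})-a(x_{n_{i-1}})\big)\ge(v-\delta)n .$$

On each stretch the roots are then almost monotone. The second lemma uses this to change the height of a stretch while keeping its other factors exactly fixed. For $\xi\in\mathfrak a$, let $\mathfrak a(\xi)$ be the intersection of the kernels of the roots that vanish at $\xi$. There are finitely many such subspaces.

**Lemma 2 (Insertion).** *For every $\eta>0$ there is $\delta>0$ such that the following holds for every $L\ge1$, some $C=C(\eta,L)$ and all large $n$. Let $g=\gamma_1\cdots\gamma_q$, $g_j=\gamma_1\cdots\gamma_j$ and $b_j=a(\gamma_j)$. Suppose that $qL\le2n$, $|\gamma_j|\le L+\kappa$, $|b_j|\le SL$ and*
$$\beta:=\sum_j\sigma(b_j)-\sigma(a(g))\le\delta n .$$
*Then $g=u\,e^{a(g)}u'$ with $u,u'\in N\cap D(e^{\eta n})$, and there are at most $C$ vectors $\xi_l$, with indices $j_l$, such that*

*(a) $|a(g)-\sum_l\xi_l|\le\eta n$ and $\sum_l\|\xi_l\|\le\sum_j\|b_j\|+\eta n$;*

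*(b) $|g_{j_l}^{-1}\,u\,e^bu^{-1}g_{j_l}|\le|e^b|+C$ for every $b\in\mathfrak a(\xi_l)$.*

It remains to show that stretched paths reach a larger set. The danger is that paths with different ends acquire the same end. For $\ell\in\mathfrak a^M$ and $z\in G^{M+1}$, put
$$\Psi_\tau(z)=z_0\,e^{\tau\ell_1}z_1\cdots e^{\tau\ell_M}z_M .$$

**Proposition 3 (Stretching multiplies volume).** *For every $\ell$ there are $w\le\sum_i\sigma(\ell_i)$, $C_0\geq1$ and $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, let $\tau$ be large in terms of $\ell$ and $\varepsilon$, and put $R=e^{\varepsilon\tau}$. For every $Z\subset D(R)^{M+1}$ and every $K\ge0$,*
$$\mu(\Psi_\tau Z)\le R^{C_0}e^{w\tau},\qquad \mu(\Psi_{\tau+K}Z^+)\ge C_0^{-1}e^{wK}\big(\mu(\Psi_\tau Z)-R^{-1}e^{w\tau}\big),$$
*where $Z^+$ consists of the points of $D(R)^{M+1}$ within $R^{-2}$ of $Z$ in the maximum norm.*

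Here $\mu$ denotes outer measure where necessary. The set $Z$ is arbitrary, which is why the argument needs no information on the shape of the generating set.

## 5 Discussion

On an algebraic symmetry group of exponential growth, tuning the cutoff, changing the metric or tapering the weight cannot make the worst-case defect vanish. If the group is amenable, invariant averages still exist, but they require sets other than balls, such as those constructed in [7] for the affine and similarity groups.

**Limitations.** We do not cover every connected Lie group. The case of amenable unimodular groups that are not split remains open here. In such groups a change of height also changes the unipotent or rotational factors, which Proposition 3 needs to keep fixed. Our constants depend on the group and the metric and are not explicit. We bound the defect from below and do not prove that it converges.

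## A Volume estimates

**Reduction to $N\rtimes A$.** Let $\mathcal N(H)$ be the number of left translates of a fixed compact neighbourhood of $e$ needed to cover $B_H$. Admissibility gives $B_{H+t}\subset B_HB_{t+C}$, and hence $\mathcal N(H+t)\le C\mathcal N(H)\mathcal N(t)$. A packing argument then shows that $V(H)$ is comparable to $\mathcal N(H)$ for large $H$. So $v$ exists, and
$$V(H+t)\le CV(H)V(t)\qquad\text{for large }H\text{ and }t. \tag{2}$$

The restriction of $d$ to a closed cocompact subgroup is admissible, since every point of a path is within bounded distance of the subgroup. Covering numbers in the two groups are comparable, and therefore so are volumes. We thus take $G=N\rtimes A$ until the proof of Proposition 2. Its left Haar measure is $e^{-\sum_r\alpha_r(a)}\,dy\,da$, which we regard as an $m$-form.

Along a path, $|a(g)|\le S(|g|+\kappa)$. Applying this to powers of $g$ gives $|a(g)|\le S|g|$, so $\|\cdot\|$ is a norm and $\Lambda$ is finite. The function $b\mapsto|e^b|$ is subadditive and locally bounded. The limit defining $\|b\|$ is therefore uniform on the unit sphere, and for every $\zeta>0$,
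$$|e^b|\le(1+\zeta)\|b\|+C_\zeta. \tag{3}$$

**Definable sets.** "Definable" refers to the real field with all real power functions. This structure is o-minimal, and every definable function of one variable is eventually bounded by a power [8]. The group law is definable in our coordinates. We use definable choice, eventual monotonicity of definable functions, uniform finiteness of fibres, and the fact that a definable subset of $\mathbb R^j$ has boundary of dimension less than $j$ [3].

**Lemma 3.** *Let $\Sigma$ range over a definable family of sets of dimension at most $j$, and $\Phi$ over a definable family of smooth maps into $\mathbb R^j$. Let $\omega$ be a volume form on the target. There is $C$, depending only on the families, such that:*

*(a) $\omega(\Phi\Sigma')\le\int_{\Sigma'}|\Phi^*\omega|\le C\omega(\Phi\Sigma')$ for every Borel set $\Sigma'\subset\Sigma$;*

*(b) the part of $\Sigma$ in a cube of side $R$ has $j$-dimensional area at most $CR^j$;*

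*(c) $\omega(\Phi Q)\le CR^j\sup_Q|\Phi^*\omega|$ for every box $Q$ in the domain with sides at most $R$.*

*Proof.* Outside a set of dimension less than $j$, the fibres of $\Phi|_\Sigma$ are finite and of uniformly bounded size. The area formula gives (a). Applying (a) to the coordinate projections gives (b). For (c), apply (a) and (b) to the image of a definable section of $\Phi|_Q$. □

**Lemma 4.** *(a) For compact $U$ and fixed $M$, $\mu(Ue^{b_1}U\cdots e^{b_M}U)\le C\exp\sum_i\sigma(b_i)$. (b) For every $g$, $\sigma(a(g))\le v|g|$.*

*Proof.* (a) We may assume that $U$ has interior. It suffices to cover $Ue^bU$ by $Ce^{\sigma(b)}$ left translates of $U$, since this can be iterated from the left.

Let $\mathfrak n_-$ be spanned by the $X_r$ with $\alpha_r(b)<0$. For a large coordinate box $W\subset\mathfrak n_-$ we have $e^{-b}Ue^b\subset W_bU'$, where $W_b=e^{-b}\exp(W)e^b$ and $U'$ is compact. Both $W$ and $U'$ depend only on $U$ and on the signs of the roots at $b$.

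Take a maximal disjoint family of sets $x\exp(W)$ with $x\in W_b$. Since $\exp(W)\subset W_b$, they lie in $W_b^2$, whose measure in $\exp\mathfrak n_-$ is $Ce^{\sigma(b)}$. So the family has at most $Ce^{\sigma(b)}$ members. By maximality the sets $x\exp(W)^2$ cover $W_b$, which gives the required covering.

(b) The eigenvalues of $\mathrm{Ad}(g)$ on $\mathfrak n$ are the numbers $e^{\alpha_r(a(g))}$. The generalized eigenspaces with eigenvalue below one span the Lie algebra of a closed subgroup $E$. For a compact neighbourhood $W$ of $e$ in $E$, the set $g^{-n}Wg^n$ has measure $ce^{n\sigma(a(g))}$ in $E$. Covering it therefore takes at least $c'e^{n\sigma(a(g))}$ sets of bounded diameter. Its translate $Wg^n$ lies in $B_{n|g|+C}$, and we let $n\to\infty$. □

## B Proofs for Section 4

**Proof of Lemma 1.** Let $s$ be the nilpotency class of $N$, and put $M=ps+1$. Suppose that a path to $x$ has no subdivision as in the lemma. Cut it at the times $\lfloor in/P\rfloor$, for a large integer $P$, and round the heights at these times to points $a_0=0,a_1,\dots,a_P$ of $\mathbb Z^k$. There are at most $(Cn)^{kP}$ such sequences, and
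$$x=\Phi(y)\,e^{a(x)},\qquad \Phi(y)=\prod_{i=0}^{P-1}\exp\big(\mathrm{Ad}(e^{a_i})y_i\big),\qquad y_i\in\mathfrak n .$$
By the Baker–Campbell–Hausdorff formula, $|y_i|\le Y=Ce^{C_1n/P}$, with $C_1$ independent of $P$.

Fix the sequence $(a_i)$. The map $\Phi$ into $N\cong\mathbb R^p$ is polynomial of degree at most $s$. Let $\omega$ be Lebesgue measure on $N$ multiplied by $e^{-\sum_r\alpha_r(a_P)}$. Each term of $\Phi^*\omega$ is a coefficient times a monomial of degree at most $p(s-1)$ times $p$ coordinate differentials. It involves at most $ps$ of the vectors $y_i$.

Fix a term and set the other $y_i$ to zero. This gives a map $\Phi_0$ whose pullback contains the same term. Apply Lemma 3(a) on the coordinate $p$-planes of the unit cube $Q$, and integrate over these planes. Since all norms on polynomials of bounded degree are equivalent, the coefficient is at most $C\omega(\Phi_0Q)$ in absolute value.

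Now $\omega(\Phi_0Q)$ is comparable to the Haar measure of $\Phi_0(Q)\,e^{a_P+[-1,1]^k}$. This set lies in $Ue^{b_1}U\cdots e^{b_M}U$, where the $b_i$ are the increments of a subsequence running from $a_0$ to $a_P$. By Lemma 4(a) and the assumption on the path, every coefficient is at most $Ce^{(v-\delta)n}$.

By Lemma 3(c), the points $x$ belonging to this sequence have measure at most $C_PY^{ps}e^{(v-\delta)n}$. Choose $P$ with $C_1ps/P<\delta/2$ and sum over the sequences. The total is $o(V(H))$, because $V(H)=e^{vn+o(n)}$. □

**Proof of Lemma 2.** For $\xi\in\mathfrak a$, define the subgroups
$$N_\xi=\exp\mathrm{span}\{X_r:\alpha_r(\xi)>0\},\qquad P_\xi=\exp\mathrm{span}\{X_r:\alpha_r(\xi)\le0\}\cdot A .$$
Every element $x$ lies in $P_\xi\,\pi_\xi(x)$ for a unique $\pi_\xi(x)\in N_\xi$, and $\pi_\xi$ is continuous.

*Step 1: a recursion.* Let $a_i=a(g_i)$, and let $y_r(i)$ be the coordinates of $\pi_\xi(g_i)$. Since $X_r$ is central in $\mathfrak n$ modulo the later basis vectors,
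$$y_r(i)=e^{-\alpha_r(b_i)}\big(y_r(i-1)+f_{r,i}\big),$$
where $f_{r,i}$ is a polynomial in the $y_{r'}(i-1)$ with $r'<r$. Its degree is at most a constant $d_0$ depending on $G$, and its coefficients are bounded in terms of $L$. Hence
$$|y_r(i)|\le C_L\sum_{i'<i}e^{-\alpha_r(a_i-a_{i'})}\Big(1+\max_{r'<r}|y_{r'}(i')|\Big)^{d_0}. \tag{4}$$
The same recursion holds if the roots vanishing at $\xi$ are moved from the left factor to the right factor.

*Step 2: the factors $u$ and $u'$.* Choose $\xi_*$ near $a(g)$ at which no nonzero root vanishes, so that the signs $\epsilon_r=\operatorname{sign}\alpha_r(\xi_*)$ satisfy $\epsilon_r\alpha_r(a(g))\ge0$. Put
$$\beta_j=\sum_r\max(-\epsilon_r\alpha_r(b_j),0).$$
Checking one root at a time gives $\sum_j\beta_j=\beta$.

Write $g=ue^{a(g)}u'$ with $u\in N_{-\xi_*}$ and $u'\in N\cap P_{-\xi_*}$. In the recursion for $u'$, every exponential in (4) is at most $e^\beta$. The same is true for $u^{-1}=\pi_{-\xi_*}(g^{-1})$, computed along the inverse word. Induction on $r$ gives
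$$u,u'\in D\big((C_L\,q\,e^\beta)^{C_2}\big), \tag{5}$$
where $C_2$ depends only on $G$. This is the required bound if $\delta\le\eta/(2C_2)$ and $n$ is large.

*Step 3: good indices.* Let $\eta_1$ be a small multiple of $\eta$. Each $\xi$ in the closed ball of radius $S$ has a neighbourhood on which $|b-\xi|<\eta_1$, and on which $|\alpha_r(b-\xi)|<|\alpha_r(\xi)|/2$ for all $r$ with $\alpha_r(\xi)\ne0$. Choose a finite subcover with set of centres $\Xi$. Assign to each $j$ a centre $\xi(j)$ whose neighbourhood contains $b_j/L$. There is $\eta_2>0$, independent of $L$, such that $|\alpha_r(b_j)|\ge\eta_2L$ whenever $\alpha_r(\xi(j))\ne0$.

For parameters $\theta,\theta'>0$, call $j$ *good* if every interval $I\subset\{1,\dots,q\}$ containing $j$ satisfies
$$\sum_{i\in I}\beta_i\le\theta'L|I|,\qquad\text{and}\qquad \sum_{i\in I}\epsilon_r\alpha_r(b_i)\ge\theta L|I|\ \text{ whenever }\alpha_r(\xi(j))\ne0. \tag{6}$$

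A finite family of intervals has a subfamily with the same union that covers no point more than twice. So the first condition fails for at most $2\beta/(\theta'L)$ indices. On an interval violating the second condition,
$$\sum_I|\alpha_r(b_i)|\le\theta L|I|+2\sum_I\beta_i .$$
So the second condition fails for at most $p(2\theta Lq+4\beta)/(\eta_2L)$ indices.

We choose $\theta$ with $4p\theta\le\eta_1\eta_2$, then $\theta'$ as required in Step 4, and then $\delta$ so small that at most $2\eta_1n/L$ indices are not good. None of these choices depends on $L$.

For each $\xi\in\Xi$ that is assigned to a good index, take as one of the $\xi_l$ the vector $L\xi$ multiplied by the number of such indices. Take any one of these indices as $j_l$. Both errors in (a) are $O(\eta_1n)$, which proves (a).

*Step 4: bounded factors at a good index.* Let $j$ be good and $\xi=\xi(j)$. We claim that $\pi_\xi(g_j)$ is bounded in terms of $\eta$ and $L$.

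Choose $S_1$ with $|\alpha_r(b_i)|\le S_1L$ for all $r$ and $i$, and put $\rho=1+2S_1/\theta$. Taking $I=\{j\}$ in (6) shows that every root not vanishing at $\xi$ has sign $\epsilon_r$ there. For $\alpha_r(\xi)>0$ and $i'<i\le j$, condition (6) gives
$$\alpha_r(a_i-a_{i'})\ge-\theta'L(j-i').$$
If moreover $j-i'>\rho(j-i)$, it gives
$$\alpha_r(a_i-a_{i'})\ge\theta L(j-i')-S_1L(j-i)\ge\tfrac12\theta L(j-i').$$

Define $k_0=0$ and $k_r=(1+d_0k_{r-1})\rho+1$, and require $d_0k_p\theta'<\theta/2$. We show by induction on $r$ that
$$|y_r(i)|\le Ce^{k_r\theta'L(j-i)}\qquad(i\le j).$$
In (4), at most $\rho(j-i)$ terms have $j-i'\le\rho(j-i)$, and each is at most $Ce^{(k_r-1)\theta'L(j-i)}$. The other terms are dominated by a convergent geometric series. This completes the induction, and $i=j$ gives the claim.

Write $g=g_jg''$. The same argument, applied to the inverse of $\gamma_j\cdots\gamma_q$ and to $-\xi$, bounds $\pi_{-\xi}((\gamma_jg'')^{-1})$. Since $\gamma_j$ is bounded, both
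$$f_+=\pi_\xi(g_j)\qquad\text{and}\qquad f_-=\pi_{-\xi}(g''^{-1})$$
are bounded.

*Step 5: the inserted element.* The agreement of signs gives $u\in P_\xi$ and $e^{a(g)}u'\in P_{-\xi}$. Hence the element $x=g_j^{-1}u=g''(e^{a(g)}u')^{-1}$ lies in $f_+^{-1}P_\xi\cap f_-^{-1}P_{-\xi}$.

Write $f_+f_-^{-1}\in fP_{-\xi}$ with $f\in N_{-\xi}\subset P_\xi$. The element $f$ is bounded, and
$$x\in f_+^{-1}f\,(P_\xi\cap P_{-\xi}).$$
The group $P_\xi\cap P_{-\xi}$ commutes with $e^b$ for $b\in\mathfrak a(\xi)$. So $xe^bx^{-1}$ is the conjugate of $e^b$ by the bounded element $f_+^{-1}f$, which proves (b). □

**Proof of Proposition 3.** The maps $\Psi_\tau$ form a definable family with parameter $e^\tau$. Write $D=D(R)^{M+1}$. Constants denoted by $C$ depend only on $G$ and $\ell$, and $R$ is large.

*Step 1: the leading form.* The coordinates of $\Psi_\tau$ are finite sums of monomials in $e^\tau$ and the coordinates of $z$, with real exponents allowed in the positive variables. The Haar density at $\Psi_\tau(z)$ is a single such monomial. There is therefore a finite expansion
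$$\Psi_\tau^*\mu=\sum_{w'}e^{w'\tau}\omega_{w'},$$
in which each form $\omega_{w'}$ has $C^1$ norm at most $R^C$ on $D$. The sum is nonzero because $\Psi_\tau$ is a submersion. Let $w$ be its largest exponent. For some $\gamma>0$ we have, on $D$,
$$\|\Psi_\tau^*\mu\|_{C^1}\le R^Ce^{w\tau},\qquad|e^{-w\tau}\Psi_\tau^*\mu-\omega_w|\le R^Ce^{-\gamma\tau}. \tag{7}$$

Lemma 3(c) now gives the first inequality of the proposition. Take a fixed small $m$-dimensional cube $\Sigma$ with $\int_\Sigma|\omega_w|>0$. Lemmas 3(a) and 4(a) give
$$ce^{w\tau}\le\mu(\Psi_\tau\Sigma)\le Ce^{\tau\sum_i\sigma(\ell_i)}$$
for large $\tau$, so $w\le\sum_i\sigma(\ell_i)$.

*Step 2: coincidences are stable.* Consider the nonempty compact sets
$$E(\tau,R)=\{(z,z')\in D^2:\Psi_\tau(z)=\Psi_\tau(z')\}.$$
For fixed $R$, the distance from a given point to $E(\tau,R)$ is a bounded definable function of $e^\tau$, so it converges as $\tau\to\infty$. These distance functions are 1-Lipschitz, so the convergence is uniform on $D^2$. Thus $E(\tau,R)$ converges in the Hausdorff metric.

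Fix $B\geq1$ and put $r=R^{-B}$. Let $T(R)$ be the infimum of those $T\ge1$ for which all the sets $E(\tau,R)$ with $e^\tau\ge T$ are within Hausdorff distance $r$ of one another. This function is finite and definable, so $T(R)<R^{B'}$ for some $B'$ and all large $R$.

Take $\varepsilon\le1/B'$ and $R=e^{\varepsilon\tau}$. Then, for every $K\ge0$,
$$\text{every point of }E(\tau+K,R)\text{ is within }r\text{ of }E(\tau,R). \tag{8}$$

*Step 3: small enlargements add little volume.* For $X\subset\Psi_\tau D$, let $X^*$ be the image under $\Psi_\tau$ of the points of $D$ within $r$ of some point of $D\cap\Psi_\tau^{-1}X$. We claim that, for $X$ in a fixed definable family,
$$\mu(X^*\setminus X)\le rR^Ce^{w\tau}. \tag{9}$$

Let $x=\Psi_\tau(z)\in X^*\setminus X$, where $z$ is within $r$ of a preimage of a point of $X$. The segment between these two points lies in the convex set $D$, and it contains a point $z^0$ with $\Psi_\tau(z^0)\in\partial X$. Write $z=z^0+r\vartheta$ with $|\vartheta|\le1$, and choose $(z^0,\vartheta)$ definably as a function of $x$. The chosen pairs form a set $\Sigma$ of dimension at most $m$, whose area is at most $CR^m$ by Lemma 3(b).

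The map $(z^0,\vartheta)\mapsto\Psi_\tau(z^0)$ pulls $\mu$ back to zero on $\Sigma$, because $\dim\partial X<m$. By (7), the pullback under $(z^0,\vartheta)\mapsto\Psi_\tau(z^0+r\vartheta)$ differs from it by at most $rR^Ce^{w\tau}$. Integrating over $\Sigma$ proves (9). Since $r$ is a parameter of the definable family, $C$ does not depend on $B$.

*Step 4: disjoint images.* Cover $D$ by a grid of cubes of side $R^{-2}$, intersected with $D$. Let $Q_1,\dots,Q_J$ be those that meet $Z$. Then $J\le R^C$ and $Q_j\subset Z^+$. Put $X_j=\Psi_\tau Q_j$ and
$$Y_j=X_j\setminus\bigcup_{i<j}X_i^{**}.$$
Two applications of (9) to each $X_i$ give
$$\sum_j\mu(Y_j)\ge\mu(\Psi_\tau Z)-rR^Ce^{w\tau}. \tag{10}$$

Let $s_j:X_j\to Q_j$ be sections of $\Psi_\tau$ taken from one definable family. The sets $\Psi_{\tau+K}(s_jY_j)$ are pairwise disjoint. To see this, suppose that $x\in Y_j$ and $\Psi_{\tau+K}(s_jx)=\Psi_{\tau+K}(z')$, with $z'\in Q_i$ and $i<j$. By (8), there is $(\tilde z,\tilde z')$ within $r$ of $(s_jx,z')$ such that $\Psi_\tau(\tilde z)=\Psi_\tau(\tilde z')$. This common value lies in $X_i^*$. Hence $x\in X_i^{**}$, which contradicts $x\in Y_j$.

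Apply Lemma 3(a) to the Borel subset $s_jY_j$ of $s_jX_j$. The latter set has bounded area, and $\int_{s_jY_j}|\Psi_\tau^*\mu|=\mu(Y_j)$. Using (7) at $\tau$ and at $\tau+K$, we obtain
$$C\mu\big(\Psi_{\tau+K}(s_jY_j)\big)\ge\int_{s_jY_j}|\Psi_{\tau+K}^*\mu|\ge e^{wK}\big(\mu(Y_j)-R^Ce^{(w-\gamma)\tau}\big).$$

Sum over $j$ and use (10). The total error inside the bracket is at most $R^C(R^{-B}+e^{-\gamma\tau})e^{w\tau}$. Choosing first $B$ large and then $\varepsilon_0$ small makes it at most $R^{-1}e^{w\tau}$. □

## C Proofs for Section 3

**Proof of Proposition 1.** Fix $0<\zeta<1$, and let $M$ be as in Lemma 1.

*Step 1: choice of constants.* Consider the compact set
$$\mathcal L=\Big\{\ell\in\mathfrak a^M:|\ell_i|\le S,\ \sum_i\sigma(\ell_i)\le v\Big\}.$$
For $\ell\in\mathcal L$, Proposition 3 provides $w\le v$, $C_0$ and $\varepsilon_0$. Fix $\varepsilon\le\varepsilon_0$, so small that $w+C_0\varepsilon<v$ if $w<v$. Then choose $0<\rho(\ell)\le\zeta$ with two properties:

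1. $\rho(\ell)$ is at most a small multiple of $\varepsilon$, specified in Steps 2 and 3.
2. If $W$ is a sum of subspaces $\mathfrak a(\xi)$, possibly empty, and $\ell_i$ is within $2\rho(\ell)$ of $W$, then $\ell_i\in W$.

The second property can be arranged because there are finitely many such $W$. Cover $\mathcal L$ by finitely many of the sets $\{\ell':\max_i|\ell_i'-\ell_i|<\rho(\ell)\}$. Let $\eta$ be the least of their radii, take $\delta$ from Lemma 2, and choose an integer $L$ with $\kappa/L<\min(\zeta,\delta/(4v))$.

Let $H$ be large, $n=\lceil H+\kappa\rceil$ and $\tau=n+M\kappa$. Apply Lemma 1 with $\delta/2$. For each non-exceptional $x\in B_H$, choose a path and a subdivision, so that $x=g^{(1)}\cdots g^{(M)}$. By Lemma 4(b), the vector $(a(g^{(i)})/\tau)_i$ lies in $\mathcal L$.

For one centre $\ell$ of the cover, with $\rho=\rho(\ell)$, there is therefore a set $Y\subset B_H$ with $\mu(Y)\ge cV(H)$ on which
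$$|a(g^{(i)})-\tau\ell_i|<\rho\tau\qquad(1\le i\le M).$$

*Step 2: parameters for $Y$.* Cut each piece of the path into blocks of $L$ steps, allowing a shorter last block. The lengths of all the blocks add up to at most $n+\kappa(n/L+M)$. By Lemmas 4(b) and 1, the quantities $\beta$ of the $M$ pieces add up to at most
$$v\big(n+\kappa(n/L+M)\big)-(v-\delta/2)n\le\delta n .$$
Each of them is non-negative, because $\sigma$ is subadditive. So Lemma 2 applies to every piece and gives $g^{(i)}=u_ie^{a(g^{(i)})}u_i'$. With $u_{M+1}=e$, put
$$z_0=u_1,\qquad z_i=e^{a(g^{(i)})-\tau\ell_i}\,u_i'\,u_{i+1}\quad(1\le i\le M).$$

Then $x=\Psi_\tau(z)$. The $z_i$, their factors and the inverses of these lie in $D(e^{C\rho\tau})$, where $C$ depends only on $G$. If $\rho/\varepsilon$ is small, the set $Z$ of these tuples lies in $D(R)^{M+1}$, where $R=e^{\varepsilon\tau}$.

Since $\mu(\Psi_\tau Z)\ge cV(H)=e^{v\tau+o(\tau)}$, the first inequality of Proposition 3 and the choice of $\varepsilon$ force $w=v$. The error term in the second inequality is then $o(V(H))$, so
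$$\mu(\Psi_{\tau+K}Z^+)\ge c\,e^{vK}V(H)\qquad(K\ge0). \tag{11}$$

*Step 3: the length of a stretched point.* Let $\tilde z\in Z^+$, and take $z\in Z$ within $2R^{-2}$ of it. Define $f_0,\dots,f_M$ by
$$\tilde z_0=f_0u_1,\qquad \tilde z_i=e^{a(g^{(i)})-\tau\ell_i}\,u_i'\,f_i\,u_{i+1}.$$
As a function of $\tilde z_i$, the element $f_i$ equals $e$ at $z_i$ and has derivatives at most $e^{C\rho\tau}$ nearby. If $\rho/\varepsilon$ is small, all the $f_i$ lie in a fixed compact set. Moreover,
$$\Psi_{\tau+K}(\tilde z)=f_0\prod_{i=1}^M\Big[\big(u_ie^{K\ell_i}u_i^{-1}\big)\,g^{(i)}f_i\Big]. \tag{12}$$

Fix $i$, and let $\xi_l$ be the vectors that Lemma 2 provides for $g^{(i)}$. By Lemma 2(a), $\ell_i$ is within $2\rho$ of $\sum_l\xi_l/\tau$, which belongs to $W=\sum_l\mathfrak a(\xi_l)$. Hence $\ell_i\in W$.

Only finitely many arrangements of subspaces occur, so the difference $\ell_i-\sum_l\xi_l/\tau$ is a sum of at most $k$ vectors of size $O(\rho)$ taken from the $\mathfrak a(\xi_l)$. We can therefore write $\ell_i=\sum_lb_{il}$ with $b_{il}\in\mathfrak a(\xi_l)$. Lemma 2(a) and the definition of $\Lambda$ give
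$$\sum_{i,l}\|b_{il}\|\le\frac{\Lambda\big(n+\kappa(n/L+M)\big)}{\tau}+C\rho\le\Lambda+C\zeta,$$
with $C$ independent of $\zeta$.

The elements $u_ie^{Kb_{il}}u_i^{-1}$ commute, so we may order them by increasing $j_l$. Multiplying $g^{(i)}$ on the left by their product is then the same as inserting
$$g_{j_l}^{-1}u_ie^{Kb_{il}}u_i^{-1}g_{j_l}$$
after block $j_l$, for each $l$.

The point (12) thus arises from the original path by a number of insertions bounded independently of $H$ and $K$. Each cut in the path costs at most $\kappa$. By Lemma 2(b) and (3),
$$|\Psi_{\tau+K}(\tilde z)|\le H+(\Lambda+C\zeta)K+C_\zeta .$$

*Step 4: conclusion.* Together with (11), this gives
$$V\big(H+(\Lambda+C\zeta)K+C_\zeta\big)\ge c\,e^{vK}V(H)$$
for all large $H$ and all $K\ge0$. Choose $\zeta$ with $\lambda(\Lambda+C\zeta)\le v$. Then (1) holds for large $H$ and $t\ge C_\zeta$. For bounded $t$ it follows from the monotonicity of $V$, and for bounded $H$ from $V(t)=e^{vt+o(t)}$, after decreasing $c$.

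Suppose finally that $\mathfrak n$ is generated by the $X_r$ with $\alpha_r\ne0$. For such $r$, conjugation by $A$ shows that $|\exp(tX_r)|=O(\log(2+|t|))$. Using commutators, every element of $N\cap D(R)$ is a product of boundedly many such elements with $|t|\le CR^C$. It therefore has length $O(\log R)$. This is the exponential distortion studied in [11].

Apply (5) to the word $g^q$, for which $\beta=0$. We obtain $|e^{qa(g)}|\le q|g|+O(\log q)$, so $\Lambda=1$. The uniform limit now follows from (1) and (2). □

**Proof of Proposition 2.** If $v=0$, Lemma 4(b) shows that all roots vanish. Then $N\rtimes A$ is nilpotent and $G$ has polynomial growth. Breuillard [2] proves that on such a group $V(H)\sim cH^{d}$ for every proper, locally bounded, asymptotically geodesic left-invariant metric, and admissible metrics are of this kind. Since
$$\Delta_H(h)\le2\big(V(H+|h|)-V(H)\big)/V(H),$$
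alternative (a) holds.

If $v>0$, use (1) to fix $t$ such that $V(H+t)\ge2V(H)$ for all $H$. Choose $r_0$ so that $B_{r_0}$ is a neighbourhood of $e$, and a finite set $F$ with $B_{t+3\kappa+r_0+1}\subset FB_{r_0}$.

Let $H\ge r_0$ and $x\in B_{H+t}$, and take a sequence $x_0,\dots,x_n$ as in the definition of admissibility. For $j=\min(n,\lceil t+2\kappa+r_0\rceil)$ we have $x_j\in FB_{r_0}$ and $d(x_j,x)\le H-r_0$. Hence $B_{H+t}\subset FB_H$, and
$$\sum_{h\in F}\mu(hB_H\triangle B_H)=2\sum_{h\in F}\mu(hB_H\setminus B_H)\ge2\big(V(H+t)-V(H)\big)\ge2V(H).$$
Add to $F$ an element of length greater than $2r_0$. The resulting inequality then holds for $H<r_0$ as well. By monotone limits it also holds for open balls.

If $\varphi$ is a non-increasing function of $|g|$, each nonempty set $E_s=\{\varphi>s\}$ with $s>0$ is an open or closed ball. Therefore
$$\sum_{h\in F}\Delta_\varphi(h)=\int_0^\infty\sum_{h\in F}\mu(hE_s\triangle E_s)\,ds\ge2\int_0^\infty\mu(E_s)\,ds=2,$$
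which is alternative (b). □
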